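# Optimal Approximation of Low-rank Rényi's Entropy via Bias-corrected Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-rank matrix-based Rényi's entropy of Dong et al. is a function of the $k$ leading eigenvalues of an $n\times n$ kernel matrix $A$, so it is natural to estimate it from one random projection $AP$ with $s\ll n$ columns. However, the existing guarantee asks for at least order $k^2n^2/\epsilon^2$ columns at accuracy $\epsilon$. We show that adding one explicit number to the Nyström eigenvalues of a Gaussian projection removes their leading bias. With $N=k^{1/\alpha}n^{1-1/\alpha}$, the entropy of order $\alpha$ can then be estimated, for every spectrum, from $O(k/\epsilon)$ columns if $\alpha<1$, from $O(N\epsilon^{-1/\alpha})$ columns if $1<\alpha\le 3/2$, and from $O(N\epsilon^{-2/3})$ columns if $\alpha\ge 3/2$. The Shannon limit is also covered. Moreover, we prove lower bounds for all projections and all estimators. They match up to constants whenever $k$ is polynomially smaller than the number of columns.

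## 1 Introduction

Matrix-based Rényi's entropy (Sanchez Giraldo et al. 2015) measures the information in a sample through the spectrum of a normalized kernel matrix. Dong et al. (2023a) made it more robust to noise by keeping the eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ and replacing the others by their mean $\lambda_r$. They proposed to compute this low-rank entropy from a random projection $AP$ with $P\in\mathbb R^{n\times s}$, which needs only one pass over $A$.

Their main approximation theorem (Theorem 2 in their paper) states an additive error $O_\alpha(\epsilon)$ when $s$ is at least of order $(\epsilon\lambda_k\lambda_r)^{-2}$. Since $k\lambda_k+(n-k)\lambda_r\le1$, this quantity is at least $4k^2n^2/\epsilon^2$ for $k\le n/2$. The theorem therefore certifies no saving over reading the whole matrix. Standard bounds for the Nyström approximation give much more, but they too turn out to be suboptimal for every $\alpha>1$.

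In this paper we determine how many columns are needed. Our contributions are the following:

- We prove that a common shift of the Nyström eigenvalues reduces their error from order $s^{-1}$ to order $s^{-3/2}$. No eigenvalue gap or decay is assumed.
- We deduce entropy guarantees for every $\alpha>0$ that are independent of the spectrum. For $\alpha=2$, the number of columns is $O(\sqrt{kn}\,\epsilon^{-2/3})$.
- We prove matching lower bounds under the condition on $k$ in Corollary 1. The optimal exponent of $\epsilon$ changes form at $\alpha=1$ and at $\alpha=3/2$.

The table compares the numbers of columns, with $N=k^{1/\alpha}n^{1-1/\alpha}$. The trivial cap $s\le n$ is omitted.

| Method | $\alpha<1$ | $1<\alpha\le3/2$ | $\alpha\ge3/2$ |
|---|---|---|---|
| Dong et al. (2023a), at best | $k^2n^2/\epsilon^2$ | $k^2n^2/\epsilon^2$ | $k^2n^2/\epsilon^2$ |
| Standard Nyström analysis | $k/\epsilon$ | $N/\epsilon$ | $N/\epsilon$ |
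| This paper, upper and lower bounds | $k/\epsilon$ | $N/\epsilon^{1/\alpha}$ | $N/\epsilon^{2/3}$ |

## 2 Related Work

### 2.1 Low-rank Rényi's Entropy

**Definition 1** (Dong et al. 2023a). Let $A\in\mathbb R^{n\times n}$ be positive semi-definite (PSD) with unit trace and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $k\in[1,n-1]$, put $\tau=\sum_{j>k}\lambda_j$ and $\lambda_r=\tau/(n-k)$. Then

$$
S_\alpha^k(A)=\frac1{1-\alpha}\log\Big(\sum_{i=1}^k\lambda_i^\alpha+(n-k)\lambda_r^\alpha\Big).
$$

The case $\alpha=1$ is defined by continuity. A normalized kernel matrix is PSD with all diagonal entries equal to $1/n$. We use natural logarithms, which only affects constants. The symbols $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ depend on $\alpha$ only. Their values may change between occurrences. The spectral norm is $\|\cdot\|$.

### 2.2 Approximating Entropies and Eigenvalues

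Kontopoulou et al. (2020) used random projections for the von Neumann entropy of matrices of low rank. Gong et al. (2021) and Dong et al. (2023b) approximate the full Rényi's entropy by trace estimation, using repeated products with $A$. Madhavan et al. (2026) estimate traces of matrix functions in a single pass. Trace estimators do not apply directly to $S^k_\alpha$, which treats the eigenvalues differently according to their position.

The Nyström approximation is analyzed by Halko et al. (2011) and Gittens and Mahoney (2016). Epperly and Webber (2026) found its sharp worst-case trace error. The standard spectral bounds give eigenvalue error $O(\tau/s)$ and hence the second row of the table. To our knowledge, this is the best worst-case consequence of earlier work for our problem. Swartworth and Woodruff (2023) correct the eigenvalues of $P^\top AP$ by a different common shift and obtain error $O(\|A\|_F/\sqrt s)$ for all symmetric matrices.

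Our shift has two further precedents. Ospanov and Farnia (2025) spread the missing mass evenly over the retained eigenvalues to normalize their truncated Vendi score. Dereziński et al. (2020) show that the expected residual of a sketch has an approximate ridge form, which suggests that large eigenvalues share a common bias. What we add is the second-order error bound and its optimality.

Our lower bound uses moment matching (Lepski et al. 1999) with Chebyshev polynomials (Wu and Yang 2019). It also uses the second-moment method for a spike in Gaussian noise, which Li and Woodruff (2016) applied to sketching. Yang (2026) combines moment-matched spectra with Gaussian smoothing to treat Schatten norms at fixed accuracy. To obtain the dependence on the accuracy, we hide the spikes inside a cluster of large eigenvalues.

## 3 Approximating Low-rank Rényi's Entropy

### 3.1 Random Projection Approach

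The Nyström approximation lies below $A$ in the PSD order, so its trace falls short of one. Algorithm 1 returns this deficit to the $s$ computed eigenvalues in equal parts.

> **Algorithm 1: Approximation via Bias-corrected Random Projection**
>
> **Input:** PSD matrix $A$ with unit trace, integers $k<s\le n$, order $\alpha>0$.
>
> 1. Draw $P\in\mathbb R^{n\times s}$ with i.i.d. standard Gaussian entries and compute $Y=AP$.
> 2. Compute the $s$ largest eigenvalues $\theta_1\ge\dots\ge\theta_s$ of $\hat A=Y(P^\top Y)^+Y^\top$.
> 3. Set $\gamma=\frac1s\big(1-\sum_{j=1}^s\theta_j\big)$ and $\hat\lambda_i=\theta_i+\gamma$.
> 4. Set $\hat\lambda_r=\frac1{n-k}\big(1-\sum_{i=1}^k\hat\lambda_i\big)$.
>
> **Return:** the value $\hat S^k_\alpha(A)$ of Definition 1 at $\hat\lambda_1,\dots,\hat\lambda_k,\hat\lambda_r$.

The cost is $O(\mathrm{nnz}(A)s+ns^2)$. The output depends on $P$ only through its range, so the orthonormalized Gaussian projection of Dong et al. gives the same result.

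### 3.2 Theoretical Results

Define

$$
N(k)=\begin{cases}k,&\alpha\le1,\\ k^{1/\alpha}n^{1-1/\alpha},&\alpha>1,\end{cases}
\qquad
\beta=\begin{cases}1,&\alpha\le1,\\ \alpha,&1<\alpha\le3/2,\\ 3/2,&\alpha>3/2,\end{cases}
$$

and write $N=N(k)$. The error rate is

$$
\Phi(k,s)=\begin{cases}(N(k)/s)^\beta,&\alpha\ne1,\\ (k/s)\log(en/s),&\alpha=1.\end{cases}
$$

**Theorem 1.** *Let $A$ be PSD with unit trace, let $\delta\in(0,1/3]$, and put $\bar k=k+\log(1/\delta)$. If $C\bar k\le s\le n$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*

$$
|\hat\lambda_i-\lambda_i|\le\frac{C\tau}{s}\min\Bigg\{1,\sqrt{\frac{\bar k+\tau/\lambda_i}{s}}\Bigg\}\quad\text{for all }i\in[1,k],\tag{1}
$$

*where the right side is read as zero if $\tau=0$. On the same event, for every $\alpha>0$,*

$$
|\hat S_\alpha^k(A)-S_\alpha^k(A)|\le C_\alpha\,\Phi(\bar k,s).\tag{2}
$$

**Remark 1.** The square root in (1) is the gain from the shift. An eigenvalue $\lambda\in[1/s,1/\bar k]$ has error $O(s^{-3/2}\lambda^{-1/2})$, which changes $\lambda^\alpha$ by $O_\alpha(s^{-3/2}\lambda^{\alpha-3/2})$. The exponent of $\lambda$ changes sign at $\alpha=3/2$, which explains the second transition.

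### 3.3 Lower Bounds

A *sketching algorithm with $s$ columns* draws $P\in\mathbb R^{n\times s}$ from any distribution independent of $A$. It returns any, possibly randomized, function of $(P,AP)$. We first bound its ability to locate the leading eigenvalues.

**Proposition 1.** *Let $k<m\le s$ be integers and let $\ell\ge\log m/\log(m/k)$. Suppose that $m\ge C(\ell^8k+\log s)$ and $n\ge C\ell^4s$. Then there are $x_0,x_1\in[\frac1{104m},\frac1{26m}]$ with*

$$
x_1-x_0\ge c\,\ell^{-6}m^{1/2}s^{-3/2}
$$

*such that no sketching algorithm with $s$ columns decides between $\lambda_1(A)\le x_0$ and $\lambda_k(A)\ge x_1$ with probability $2/3$ on all PSD matrices with diagonal $1/n$ that satisfy one of the two conditions.*

For $k=1$ we may take $\ell=1$. Thus the error $s^{-3/2}\lambda_1^{-1/2}$ given by (1) is optimal in this range.

**Theorem 2.** *Let $k<s$ and $\ell=\log s/\log(s/k)$. Suppose that $C\ell^{24}k\le s\le n/(C\ell^4)$. For every sketching algorithm with $s$ columns, there is a positive definite $A$ with diagonal $1/n$ on which, with probability greater than $1/3$, the output differs from $S_\alpha^k(A)$ by at least*

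$$
c_\alpha\,\ell^{-6}\min\{1,\Phi(k,s)\}.
$$

Let $s^*(\epsilon)$ be the least number of columns with which some sketching algorithm has error at most $\epsilon$, with probability at least $2/3$, on every PSD matrix of unit trace.

**Corollary 1.** *For $\epsilon\in(0,1]$, let*

$$
s_\epsilon=\begin{cases}\min\{n,\ N\epsilon^{-1/\beta}\},&\alpha\neq1,\\ \min\{n,\ (k/\epsilon)\log(e+n\epsilon/k)\},&\alpha=1.\end{cases}
$$

*Then $s^*(\epsilon)\le C_\alpha s_\epsilon$. For each $\zeta\in(0,1)$ there is $c_{\alpha,\zeta}>0$ such that $s^*(\epsilon)\ge c_{\alpha,\zeta}s_\epsilon$ whenever $\epsilon\le c_{\alpha,\zeta}$ and $k\le s_\epsilon^{1-\zeta}$.*

**Remark 2.** For $\alpha>1$ we have $s_\epsilon/k\ge(n/k)^{1-1/\alpha}$, so the bounds match for all $k\le n^{0.99}$, for example. In particular,

$$
s^*(\epsilon)=\Theta\big(\min\{n,\sqrt{kn}\,\epsilon^{-2/3}\}\big)\qquad(\alpha=2)
$$

for all such $k$ and all $\epsilon$ below an absolute constant. Dong et al. summarize their theorem as $s=O(k+1/\epsilon^2)$. For $\alpha>1$, no bound of that form holds uniformly over $A$. The lower bounds do not cover adaptive methods such as the Lanczos iteration.

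### 3.4 Other Projections and the Role of the Shift

Part (a) below adapts the standard Nyström argument. It covers structured subspace embeddings, such as randomized Hadamard transforms, and needs only constant distortion. Part (b) shows that the rate $N/s$ is a true limit of the unshifted method.

**Proposition 2.**

*(a) Let $Ck\le m\le s\le n$. Suppose that, for each fixed $U$ with at most $m$ orthonormal columns, the random matrix $P$ satisfies $\|U^\top PP^\top U-I\|\le1/2$ with probability at least $1-\delta/n$. Then for $\alpha\neq1$, Algorithm 1 with this $P$ has error at most $C_\alpha N/m$ with probability at least $1-\delta$. The same holds if $\gamma$ is replaced by $0$.*

*(b) Let $\alpha>1$ and $CN\le s\le n/C$. With Gaussian $P$ and with $\gamma$ replaced by $0$, the error on some $A$ is at least $c_\alpha N/s$ with probability at least $0.9$.*

## 4 Conclusion

One Gaussian projection and one scalar correction approximate low-rank Rényi's entropy with an optimal number of columns, whenever $k$ is polynomially smaller than that number. Three questions remain open. When $k=s^{1-o(1)}$, Theorem 2 loses powers of $\ell=O(\log s)$ in both its range and its conclusion. Our hard instances are normalized matrices of the linear kernel, and we claim no lower bound for the smaller class of infinitely divisible kernels. Finally, the second-order bound (1) is proved only for Gaussian projections. We have not tried to optimize constants.

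## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

For PSD $B$, let $\operatorname{Res}(B,P)=B-BP(P^\top BP)^+P^\top B$. By least squares,

$$
x^\top\operatorname{Res}(B,P)x=\min_z\,(x-Pz)^\top B(x-Pz).\tag{3}
$$

Hence $0\preceq\operatorname{Res}(B,P)\preceq B$, the residual depends only on the range of $P$, and

$$
\operatorname{Res}(B,[P',P''])=\operatorname{Res}(\operatorname{Res}(B,P''),P').
$$

We also use the following inequality for symmetric block matrices. It holds for all $g>0$, because $2x^\top Yz\le g^{-1}\|Y\|^2\|x\|^2+g\|z\|^2$:

$$
\begin{pmatrix}X&Y\\Y^\top&Z\end{pmatrix}\preceq\big(X+g^{-1}\|Y\|^2I\big)\oplus(Z+gI).\tag{4}
$$

Lemmas 1 and 3 are standard estimates. Lemma 2 identifies the bias.

**Lemma 1.** *Let $B$ be PSD, let $\Gamma$ be standard Gaussian with $m$ columns, and let $v\ge m$. With probability at least $1-2e^{-v}$,*

$$
\|\Gamma^\top B\Gamma-\operatorname{tr}(B)I\|\le8\sqrt{v\|B\|\operatorname{tr}B}+16v\|B\|.
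$$

*For $B=I_d$ and $v\le d$, the right side is at most $24\sqrt{vd}$. This is at most $d/2$ if $v\le d/2500$.*

*Proof.* For a standard Gaussian vector $g$, Lemma 1 of Laurent and Massart (2000) gives

$$
\Pr\big(|g^\top Bg-\operatorname{tr}B|>2\|B\|_F\sqrt x+2\|B\|x\big)\le2e^{-x}.
$$

Take $x=4v$ and $g=\Gamma u$, where $u$ ranges over a $1/4$-net of the unit sphere with at most $9^m$ points. The norm is at most twice the largest absolute value of the quadratic form on the net. Finally, $\|B\|_F^2\le\|B\|\operatorname{tr}B$. ∎

**Lemma 2.** *Let $A=\Lambda_1\oplus\Lambda_2$ be PSD, where $\Lambda_1$ is positive definite of size $m<s$. Let $P$ be standard Gaussian with $s$ columns and corresponding row blocks $P_1,P_2$. Put $R=\operatorname{Res}(A,P)$ and $\Sigma=P_1P_1^\top$. There are standard Gaussian matrices $\Gamma$ and $P'$, with $m$ and $s-m$ columns, such that $\Sigma,\Gamma,P'$ are independent and the matrices*

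$$
R'=\operatorname{Res}(\Lambda_2,P'),\qquad W=\Sigma^{-1/2}\Gamma^\top R'\Gamma\Sigma^{-1/2}
$$

*satisfy*

$$
\begin{gathered}
(A-R)_{11}=\Lambda_1(\Lambda_1+W)^{-1}\Lambda_1,\qquad \|R\|\le\|W\|+\|R'\|,\\
|\operatorname{tr}R-\operatorname{tr}R'|\le m\max\{\|W\|,\|R'\|\}.
\end{gathered}
$$

*Proof.* Complete $P_1^\top\Sigma^{-1/2}$ to an orthogonal matrix $O$ that depends only on $P_1$. Then

$$
PO=\begin{pmatrix}\Sigma^{1/2}&0\\ \Gamma&P'\end{pmatrix},
$$

and $[\Gamma,P']=P_2O$ is standard Gaussian and independent of $P_1$. The residual after the last $s-m$ columns is $\Lambda_1\oplus R'$. Multiply the first $m$ columns by $\Sigma^{-1/2}$ and take the residual again. This gives

$$
R=(\Lambda_1\oplus R')-M(\Lambda_1+W)^{-1}M^\top,\qquad M=\begin{pmatrix}\Lambda_1\\R'\Gamma\Sigma^{-1/2}\end{pmatrix},
$$

which proves the first identity. It also gives

$$
0\preceq R_{11}=W-W(\Lambda_1+W)^{-1}W\preceq W,\qquad 0\preceq R_{22}\preceq R',
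$$

and $R'-R_{22}$ has rank at most $m$. The trace bound follows. The norm bound follows from $\|R\|\le\|R_{11}\|+\|R_{22}\|$, which holds for every PSD matrix. ∎

**Lemma 3.** *Let $B$ be PSD and let $P$ be standard Gaussian with $s\ge2500$ columns. Then $\|\operatorname{Res}(B,P)\|\le C\operatorname{tr}(B)/s$ with probability at least $1-4e^{-cs}$.*

*Proof.* If $\operatorname{rank}B\le s$, the residual vanishes almost surely. Otherwise diagonalize $B$ and apply Lemma 2 to its $m=\lfloor s/2500\rfloor$ largest eigenvalues. Then $\|R'\|\le\operatorname{tr}(B)/m$ and $\operatorname{tr}R'\le\operatorname{tr}B$. Two uses of Lemma 1 with $v=m$ give $\Sigma\succeq (s/2)I$ and $\|\Gamma^\top R'\Gamma\|\le25\operatorname{tr}B$. Thus $\|W\|+\|R'\|\le C\operatorname{tr}(B)/s$. ∎

*Proof of Theorem 1.* If $\operatorname{rank}A\le s$, the algorithm is almost surely exact. So assume $\operatorname{rank}A>s$. By rotation invariance, take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Put $R=A-\hat A$, so that $\gamma=\operatorname{tr}(R)/s$.

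**Step 1: the bias is nearly scalar.** For each integer $m\in[k,s/5000]$, apply Lemma 2 to the first $m$ eigenvalues. Put $v=m+\log(8/\delta)$, which is at most $s/2500$. We have $\operatorname{tr}R'\le\operatorname{tr}\Lambda_2\le\tau$. Lemma 3, followed by Lemma 1 conditionally on $P'$, gives

$$
\|R'\|\le\frac{C\tau}s,\qquad\|\Sigma-sI\|\le24\sqrt{vs},\qquad\|\Gamma^\top R'\Gamma-\operatorname{tr}(R')I\|\le C\tau\sqrt{\frac vs}.
$$

These bounds hold for all such $m$ at once, except with probability at most

$$
4se^{-cs}+\sum_{m\ge1}4e^{-m}\delta/8\le\delta.
$$

We work on this event. Write

$$
W-\frac{\operatorname{tr}R'}sI=\Sigma^{-1/2}\big(\Gamma^\top R'\Gamma-\operatorname{tr}(R')I\big)\Sigma^{-1/2}+\operatorname{tr}(R')\big(\Sigma^{-1}-s^{-1}I\big).
$$

Both terms have norm at most $C(\tau/s)\sqrt{v/s}$. In particular $\|W\|\le C\tau/s$. Lemma 2 now gives $\|R\|\le C\tau/s$ and $|\operatorname{tr}R-\operatorname{tr}R'|\le Cm\tau/s$. Hence, with $b=C_0\tau/s$ for an absolute constant $C_0\geq 1$, we have for every such $m$

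$$
\|R\|,\ \|W\|,\ \gamma\le b,\qquad\|W-\gamma I\|\le b\sqrt{v/s}.\tag{5}
$$

**Step 2: the eigenvalues.** Fix $i\le k$. Weyl's inequality gives $\lambda_i-b\le\theta_i\le\lambda_i$, and so $|\hat\lambda_i-\lambda_i|\le b$. Put $m=k+\lfloor2\tau/\lambda_i\rfloor$. If $m>s/5000$ or $\lambda_i<4b$, the minimum in (1) is bounded below by a constant and we are done.

Otherwise use (5) with this $m$. Let $w_-\le w_+$ be the extreme eigenvalues of $W$. By Lemma 2,

$$
\Lambda_1^2(\Lambda_1+w_+I)^{-1}\preceq\hat A_{11}\preceq\Lambda_1^2(\Lambda_1+w_-I)^{-1}.
$$

For $w\geq0$, the function $\lambda^2/(\lambda+w)=\lambda-w+w^2/(\lambda+w)$ increases with $\lambda>0$. Therefore

$$
\lambda_i-w_+\le\lambda_i(\hat A_{11})\le\lambda_i-w_-+b^2/\lambda_i.
$$

Next, $\|\hat A_{12}\|=\|R_{12}\|\le b$ and

$$
\|\hat A_{22}\|\le\lambda_{m+1}\le\frac{\tau}{m+1-k}\le\frac{\lambda_i}2.
$$

Apply (4) to $\hat A$ with $g=\lambda_i/8$. The second block on the right has norm at most $5\lambda_i/8$, while $\theta_i\ge3\lambda_i/4$. So the $i$ largest eigenvalues on the right come from the first block. Together with interlacing, this gives

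$$
\lambda_i(\hat A_{11})\le\theta_i\le\lambda_i(\hat A_{11})+8b^2/\lambda_i.
$$

Thus $|\hat\lambda_i-\lambda_i|\le\|W-\gamma I\|+9b^2/\lambda_i$. Since $b/\lambda_i\le\sqrt{b/\lambda_i}$ and $v\le C(\bar k+\tau/\lambda_i)$, this proves (1).

**Step 3: the entropy.** Put $\Delta_i=\hat\lambda_i-\lambda_i$. After enlarging $C_0$, inequality (1) gives

$$
|\Delta_i|\le b\min\Big\{1,\sqrt{\bar k/s}+\sqrt{b/\lambda_i}\Big\}.\tag{6}
$$

Also $kb\le\tau/2$, because $s\ge C\bar k$.

Let $p(0)=(\lambda_1,\dots,\lambda_k,\lambda_r,\dots,\lambda_r)$, and let $p(1)$ be the corresponding vector of estimates. Since $\sum_{i\le s}\hat\lambda_i=1$ and $s\le n$, both are non-increasing probability vectors. So is each $p(t)$ on the segment between them. Write $p_1,\dots,p_k$ for its first entries, $y$ for its common remaining entry, and $F=\sum_{i\le k}p_i^\alpha+(n-k)y^\alpha$. Then

$$
y\le p_i\le\lambda_i+b,\qquad(n-k)y\ge\tau/2.
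$$

It suffices to bound the derivative $H'$ of the entropy along this segment:

$$
H'=\frac{\alpha}{(1-\alpha)F}\sum_{i\le k}\Delta_i\big(p_i^{\alpha-1}-y^{\alpha-1}\big)\quad(\alpha\ne1),
\qquad
H'=-\sum_{i\le k}\Delta_i\log\frac{p_i}y\quad(\alpha=1).
$$

For $\alpha<1$, use $F\ge(n-k)y^\alpha$ to get

$$
|H'|\le C_\alpha\frac{kb\,y^{\alpha-1}}{(n-k)y^\alpha}\le C_\alpha\frac{kb}\tau\le C_\alpha\frac ks.
$$

For $\alpha=1$, we have

$$
0\le\log(p_i/y)\le\log(2nb/\tau)+\log(1+\lambda_i/b)\le C\log(en/s)+\sqrt{\lambda_i/b}.
$$

Using (6), $\sum_{i\le k}\sqrt{\lambda_i}\le\sqrt k$ and $b\le C/s$, we obtain

$$
|H'|\le Ckb\log(en/s)+\sqrt{bk\bar k/s}+kb\le C\,\Phi(\bar k,s).
$$

For $\alpha>1$, we have $F\ge n^{1-\alpha}=kN^{-\alpha}$. Hölder's inequality gives, for $0\le a\le\alpha$,

$$
\frac1F\sum_{i\le k}p_i^{\alpha-a}\le(k/F)^{a/\alpha}\le N^a.\tag{7}
$$

Since $p_i\le2\max\{\lambda_i,b\}$ and $0\le\beta-1\le1/2$, we have $\min\{1,\sqrt{b/\lambda_i}\}\le(2b/p_i)^{\beta-1}$. Apply (6), and then (7) with $a=1$ and $a=\beta$:

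$$
|H'|\le\frac{C_\alpha}F\sum_{i\le k}|\Delta_i|p_i^{\alpha-1}\le C_\alpha\Big(bN\sqrt{\bar k/s}+(bN)^\beta\Big).
$$

Put $z=N(\bar k)/s$. Then $bN\le Cz$ and $\sqrt{\bar k/s}\le\min\{1,\sqrt z\}\le z^{\beta-1}$. Hence $|H'|\le C_\alpha z^\beta$, which completes the proof of (2). ∎

### 5.2 Proof of Proposition 1

Let $Z_d=(G+G^\top)/2$, where $G$ is a standard Gaussian $d\times d$ matrix. This is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. The usual bound $\Pr(\|G\|>2\sqrt d+t)\le e^{-t^2/2}$ gives

$$
\Pr\big(\|Z_d\|>6\sqrt d\big)\le e^{-8d}.\tag{8}
$$

Throughout this subsection, $\eta=1/(32\ell^2)$.

**Lemma 4.** *Under the assumptions of Proposition 1, there are random symmetric $m\times m$ matrices $E_0,E_1$ with the following properties.*

*(a) With probability at least $0.97$, $\|E_0\|\le2$ and $\lambda_1(E_0)\le1+0.1\eta$. With probability at least $0.97$, $\|E_1\|\le2$ and $\lambda_k(E_1)\ge1+0.8\eta$.*

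*(b) For an independent $Z_m$, the laws of $\frac{\sqrt m}{30}E_0+Z_m$ and $\frac{\sqrt m}{30}E_1+Z_m$ have total variation distance at most $1/m$.*

*Proof.* Let $L=\lceil\log m\rceil$ and $t_j=\cos(j\pi/L)$ for $0\le j\le L$. Lagrange interpolation gives weights $c_j$, of sign $(-1)^j$, such that $f(1+\eta)=\sum_jc_jf(t_j)$ for all polynomials $f$ of degree at most $L$. Taking the Chebyshev polynomial $f=T_L$ gives

$$
\sum_j|c_j|=T_L(1+\eta)\le e^{L\sqrt{2\eta}}\le m^{1/(2\ell)}\le\sqrt{m/k}.
$$

Let $\mu_0$ and $\mu_1$ be the negative and positive parts of $\delta_{1+\eta}-\sum_jc_j\delta_{t_j}$, normalized to be probability measures. Their moments agree up to order $L$. The measure $\mu_0$ is supported on $[-1,1]$. The measure $\mu_1$ is supported on $[-1,1+\eta]$ and has mass at least $\sqrt{k/m}$ at $1+\eta$.

Put $J=\lceil200\sqrt{mk}\rceil$ and

$$
E_a=\sum_{j=1}^Jw_ju_ju_j^\top,
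$$

where the $w_j\sim\mu_a$ and the uniform unit vectors $u_j\in\mathbb R^m$ are all independent.

For (a): since $m\ge C\ell^8k$, we have $24\sqrt{J/m}\le\eta/30$. Realize $U=[u_1,\dots,u_J]$ by normalizing the columns of a Gaussian matrix. Lemma 1 with $v=J$ gives $\|U^\top U-I\|\le\eta/10$ with probability at least $0.99$. The nonzero eigenvalues of $E_a$ are those of $(U^\top U)^{1/2}\operatorname{diag}(w)(U^\top U)^{1/2}$. By Ostrowski's theorem, the ordered eigenvalues of this matrix are the ordered $w_j$, each multiplied by a factor in $[1-\eta/10,1+\eta/10]$.

Under $\mu_1$, the number of $w_j$ equal to $1+\eta$ is binomial with mean at least $200k$. By Chebyshev's inequality, it is at least $k$ with probability at least $0.98$. This proves (a).

For (b): first consider one spike. Let $f_a$ be the density of $\frac{\sqrt m}{30}wuu^\top+Z_m$, with $w\sim\mu_a$, relative to the law of $Z_m$. The Gaussian moment generating function gives

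$$
\mathbb E[f_a(Z_m)f_{a'}(Z_m)]=\mathbb E\exp\Big(\frac m{900}ww'\langle u,u'\rangle^2\Big),
$$

where $w\sim\mu_a$, $w'\sim\mu_{a'}$, $u$ and $u'$ are independent. We have $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!/m^j\le j!\,(2/m)^j$. Expanding the exponential and using $|w|\le2$ gives

$$
\begin{aligned}
\mathbb E(f_0-f_1)^2&=\sum_{j>L}\frac{(m/900)^j}{j!}\,\mathbb E\langle u,u'\rangle^{2j}\Big(\int w^j\,d(\mu_0-\mu_1)\Big)^2\\
&\le4\sum_{j>L}(8/900)^j\le100^{-L}.
\end{aligned}
$$

So the two one-spike laws are within $10^{-L}\le m^{-2}$ in total variation. Now replace the $J\le m$ spikes one at a time. At each step the other spikes form an independent additive term, which cannot increase the distance. This proves (b). ∎

*Proof of Proposition 1.*

**Step 1: the construction.** Set

$$
d=\lceil10^{10}s/\eta^2\rceil,\qquad h=100\sqrt m/\eta,\qquad\sigma=\frac1{10\sqrt d},\qquad\nu=\Big\lfloor\frac n{2d}\Big\rfloor\ge1.
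$$

Let $Q=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a standard Gaussian $\Gamma\in\mathbb R^{d\times m}$. For $a\in\{0,1\}$, with $Q,E_a,Z_d$ independent, define

$$
\begin{aligned}
X&=hQE_aQ^\top+Z_d,& D&=50I-\tfrac dm\operatorname{diag}(QQ^\top),\\
B_+&=\tfrac dmQQ^\top+I+\sigma X,& B_-&=D+I-\sigma X.
\end{aligned}
$$

Choose orthogonal vectors $e_+,e_-\in\{\pm1\}^{2\nu}$ and put

$$
A=\frac1n\Big[\frac1{52}\big(B_+\otimes e_+e_+^\top+B_-\otimes e_-e_-^\top\big)\oplus I_{n-2d\nu}\Big].
$$

Every diagonal entry of $B_++B_-$ is $52$, so $A$ has diagonal $1/n$. Apart from $0$ and $1/n$, the eigenvalues of $A$ are those of $\omega B_+$ and $\omega B_-$, where

$$
\omega=\frac{2\nu}{52n}\in\Big[\frac1{104d},\frac1{52d}\Big].
$$

**Step 2: the spectra are separated.** By Lemma 1 with $v=m$, we have $\Gamma^\top\Gamma\succeq(d/2)I$ and every row of $\Gamma$ has squared norm at most $25m$, except with probability $2(d+1)e^{-m}$. This probability is below $0.01$, because $d\le ms$ and $m\ge C(1+\log s)$. These two bounds imply $0\preceq D\preceq50I$.

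The matrix $Q^\top Z_dQ$ has the law of $Z_m$. Hence, by (8), with probability at least $0.9$ we have the bounds on $D$, the conclusion of Lemma 4(a), and

$$
\|Z_d\|\le6\sqrt d,\qquad\|Q^\top Z_dQ\|\le6\sqrt m.
$$

On this event $\|\sigma X\|\le0.7$, since $2h\le\sqrt d$. So $A$ is PSD and $\|B_-\|\le52$.

Write $B_+=I+\sigma M$, where $M=qQQ^\top+X$ and $q=10d^{3/2}/m$. Split $M$ into blocks along the range of $Q$ and its complement. Then

$$
M_{11}=qI+hE_a+Q^\top Z_dQ,\qquad\|M_{12}\|,\ \|M_{22}\|\le6\sqrt d\le q/2.
$$

For $a=0$, apply (4) with $g=q/2$ and note that $2\|M_{12}\|^2/q\le4\sqrt m$. For $a=1$, apply interlacing. Since $h\eta=100\sqrt m$, we obtain

$$
\lambda_1(M)\le q+h+20\sqrt m\quad(a=0),\qquad\lambda_k(M)\ge q+h+70\sqrt m\quad(a=1).
$$

Define

$$
x_a=\omega\big(1+d/m+\sigma h+\sigma(20+50a)\sqrt m\big).
$$

Both numbers lie in $[\frac1{104m},\frac1{26m}]$ and exceed $\max\{52\omega,1/n\}$. Thus $\lambda_1(A)\le x_0$ for $a=0$, and $\lambda_k(A)\ge x_1$ for $a=1$. Moreover,

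$$
x_1-x_0=5\omega\sqrt{m/d}\ge c\,\ell^{-6}m^{1/2}s^{-3/2}.
$$

**Step 3: the sketches are close.** Fix $P$, and let $\tilde P$ consist of its first $2d\nu$ rows. Let $\Pi$ be an orthogonal projection of rank $2s$ in $\mathbb R^d$ whose range contains the columns of both $(I_d\otimes e_\pm)^\top\tilde P$. Then $AP$ is a function of $Q$ and $X\Pi$. In turn, $X\Pi$ is a function of

$$
\mathcal T(X)=X-(I-\Pi)X(I-\Pi),
$$

and $\mathcal T$ is an orthogonal projection on the space of symmetric matrices.

By Lemma 1, $\|\Pi\Gamma\|^2\le50s$ and $\Gamma^\top\Gamma\succeq(d/2)I$, except with probability $4e^{-m}$. In that case $\|\Pi Q\|^2\le100s/d$. Fix any $Q$ with this property. For every symmetric $E$,

$$
\|\mathcal T(QEQ^\top)\|_F^2\le2\|\Pi QEQ^\top\|_F^2\le\frac{200s}d\|E\|_F^2.
$$

So the linear map $\mathcal M(E)=\frac{30h}{\sqrt m}\mathcal T(QEQ^\top)$, into the range of $\mathcal T$, has squared norm at most $(3000/\eta)^2\cdot200s/d\le1$. Comparing means and covariances given $E_a$ shows that $\mathcal T(X)$ has the same law as

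$$
\mathcal M\Big(\frac{\sqrt m}{30}E_a+Z_m\Big)+(\mathrm{Id}-\mathcal M\mathcal M^*)^{1/2}\,\mathcal T(Z_d),
$$

where $E_a,Z_m,Z_d$ are independent. By Lemma 4(b), its laws for $a=0$ and $a=1$ are within $1/m$ in total variation.

Averaging over $Q$ and $P$, the two laws of $(P,AP)$ are within $1/m+4e^{-m}<0.2$. An algorithm as in the statement would identify $a$ with probability at least $0.9\cdot\frac23=0.6$ under each law. That requires distance at least $0.2$, a contradiction. ∎

### 5.3 Proof of Theorem 2 and Corollary 1

Let $\psi(x)$ be the Rényi's entropy of the probability vector with $k$ entries equal to $x$ and $n-k$ entries equal to $y=(1-kx)/(n-k)$.

**Lemma 5.** *Let $2/n\le x<1/k$. If $\lambda_1(A)\le x$, then $S_\alpha^k(A)\ge\psi(x)$. If $\lambda_k(A)\ge x$, then $S_\alpha^k(A)\le\psi(x)$. Moreover,*

$$
-\psi'(x)\ge c_\alpha\begin{cases}k,&\alpha<1,\\k\log(nx),&\alpha=1,\\x^{-1}\min\{1,(Nx)^\alpha\},&\alpha>1.\end{cases}
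$$

*Proof.* Compare the partial sums of $(\lambda_1,\dots,\lambda_k,\lambda_r,\dots,\lambda_r)$ and $(x,\dots,x,y,\dots,y)$. Up to index $k$ they are ordered by hypothesis. From index $k$ on they are both affine and end at $1$. So one vector majorizes the other, and Schur concavity of the entropy gives the first two claims.

For $\alpha\ne1$,

$$
-\psi'(x)=\frac\alpha{\alpha-1}\cdot\frac{k(x^{\alpha-1}-y^{\alpha-1})}{kx^\alpha+(n-k)y^\alpha},
$$

while $-\psi'(x)=k\log(x/y)$ for $\alpha=1$. We have $y\le1/n\le x/2$. The sum $kx^\alpha+(n-k)y^\alpha$ is at most $n^{1-\alpha}$ for $\alpha<1$, and at most $k(x^\alpha+N^{-\alpha})$ for $\alpha>1$. The three bounds follow. ∎

*Proof of Theorem 2.* Take $m=s$ if $\alpha\le3/2$, and $m=\min\{s,\lceil N\rceil\}$ otherwise. In both cases $m/k\ge(s/k)^{1/3}$. Hence $\log m/\log(m/k)\le3\ell$ and $m\ge s^{1/3}$. For large enough $C$, Proposition 1 therefore applies with $3\ell$ in place of $\ell$.

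By Lemma 5, the entropies in the two cases are separated by $\psi(x_0)-\psi(x_1)$. On $[x_0,x_1]$, the variable $x$ is of order $1/m$. Integrating $-\psi'$ shows that the separation is at least $c_\alpha\ell^{-6}$ times

$$
\frac ks\quad(\alpha<1),\qquad\frac ks\log\frac{en}s\quad(\alpha=1),\qquad\Big(\frac ms\Big)^{3/2}\min\Big\{1,\Big(\frac Nm\Big)^\alpha\Big\}\quad(\alpha>1).
$$

With our choice of $m$, each expression is at least $c_\alpha\min\{1,\Phi(k,s)\}$. An estimator with error less than half the separation would solve the decision problem of Proposition 1.

To pass to positive definite inputs, run the estimator on $(1-t)A+tI/n$. Its sketch can be computed from $(P,AP)$. Its entropy converges to $S_\alpha^k(A)$ as $t\to0$, uniformly in $A$ by compactness. Halving $c_\alpha$ completes the proof. ∎

*Proof of Corollary 1.* Direct substitution gives $\Phi(k,s_\epsilon)\ge c\epsilon$, and also $\Phi(k,s_\epsilon)\le C\epsilon$ when $s_\epsilon<n$. Moreover, $s_\epsilon\ge k$ and $s\,\Phi(k,s)$ is non-increasing in $s$.

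For the upper bound, apply Theorem 1 with $\delta=1/3$ and $s=\lceil C_\alpha s_\epsilon\rceil$, noting that $\bar k\le3k$. If this $s$ is at least $n$, use $P=I$ instead.

For the lower bound, take $s=\lfloor\xi s_\epsilon\rfloor$ with $\xi=\xi(\alpha,\zeta)$ small. If $s_\epsilon$ exceeds a constant depending on $\xi$ and $\zeta$, then $\ell\le2/\zeta$ and the hypotheses of Theorem 2 hold. The error is then at least $c_\alpha(\zeta/2)^6\min\{1,c\epsilon/\xi\}$. This exceeds $\epsilon$ when $\xi$ and $\epsilon$ are small enough in terms of $\alpha$ and $\zeta$. For bounded $s_\epsilon$, it suffices to note that $s^*(\epsilon)\ge1$, since the entropy takes both values $0$ and $\log n$. ∎

### 5.4 Proof of Proposition 2

*Proof.* For (a): split the ordered eigenvectors of $A$ into consecutive blocks $U_0,U_1,\dots$ of size $m$, the last possibly smaller. With probability at least $1-\delta$, the embedding bound holds for every block.

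For a unit vector $x$, put $z=(U_0^\top P)^+U_0^\top x$. Then $\|z\|^2\le2$ and $U_0^\top(x-Pz)=0$. For $j\ge1$ we have $\|U_j^\top(x-Pz)\|\le1+\sqrt3$. By (3),

$$
\|R\|\le8\sum_{j\ge1}\lambda_{jm+1}\le\frac{8\tau}{m-k},
$$

because $\lambda_{jm+1}$ is at most the mean of the $m-k$ eigenvalues before it. Also $0\le\gamma\le(\tau+k\|R\|)/s$. So $|\hat\lambda_i-\lambda_i|\le b$ with $b=C\tau/m$, with or without the shift.

With the shift, Step 3 in the proof of Theorem 1 gives $|H'|\le C_\alpha kb/\tau$ for $\alpha<1$. By (7) with $a=1$, it gives $|H'|\le C_\alpha bN$ for $\alpha>1$. Both are at most $C_\alpha N/m$.

Without the shift the estimated vector need not be sorted, so we add one observation in each case. For $\alpha>1$, the terms with $p_i<y$ contribute at most $C_\alpha kb\,y^{\alpha-1}/F\le C_\alpha k/m$ to $|H'|$.

For $\alpha<1$, we compare the power sums at the two endpoints. Since $0\le\theta_i\le\lambda_i$, we have $\theta_i^\alpha\ge\lambda_i^{\alpha-1}\theta_i$, and so $0\le\lambda_i^\alpha-\theta_i^\alpha\le\lambda_r^{\alpha-1}b$. By concavity, the tail term increases by at most $\lambda_r^{\alpha-1}kb$. The true power sum is at least $\tau\lambda_r^{\alpha-1}$, so its relative change is at most $kb/\tau\le 1/2$. The entropy error is therefore at most $C_\alpha k/m$. If $\tau=0$, then $R=0$ and there is nothing to prove.

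For (b): take $A=xI_k\oplus yI_{n-k}$ with $x=1/(2N)$ and $y=(1-kx)/(n-k)$. Then $1/(2n)\le y\le x/2$. By Lemmas 1 and 3, with probability at least $0.9$,

$$
\|P_1\|^2\le25s,\qquad P_2^\top P_2\succeq(n/4)I,\qquad\|R\|\le C/s\le x/2.
$$

The eigenvalue $\theta_1$ is the maximum over unit $z$ of $z^\top P^\top A^2Pz/z^\top P^\top APz$. For every such $z$,

$$
x-\frac{z^\top P^\top A^2Pz}{z^\top P^\top APz}=\frac{x-y}{1+x\|P_1z\|^2/(y\|P_2z\|^2)}\ge\frac{x/2}{1+200xs}\ge\frac cs.
$$

Thus $x/2\le\theta_k\le\theta_1\le x-c/s$. The estimated vector is sorted, because $x/2\ge1/(n-k)$. Lemma 5 now bounds the error from below by $\psi(x-c/s)-\psi(x)\ge c_\alpha N/s$. ∎
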